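\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Information Coupling Problems\\ without the Local Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Zheng studied how efficiently a thin layer of common information can be sent to $k$ receivers, after replacing the K-L divergence by a quadratic form. In that model, $k$ letters and a binary auxiliary variable are optimal. We treat the problem with the exact divergence, for i.i.d.\ inputs of full support on an alphabet $\cX$ with $|\cX|\ge3$. In the limit of small rate, $n$ letters and $m$ auxiliary values lose a fraction $O(n^{-(m-1)/2})$ of the optimal efficiency, with a constant depending on $k$, $m$ and the smallest input probability. This order is sharp in the worst case when $2\le m\le k$ and $|\cX|\ge2^m$. For a fixed input distribution, one letter and $O(\log^{2(|\cX|-2)}(1/\varepsilon))$ values achieve a fraction $1-\varepsilon$ of the optimum, at every rate and for every $k$. For a suitable ternary input, the worst-case value of $nm$ needed is $\Theta(\min\{k,\log^2(1/\varepsilon)\})$. For larger alphabets we prove a lower bound with a smaller exponent than the upper bound.
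\end{abstract}

\section{Introduction}

A common message may have to serve many receivers that favor different input distributions. The encoder can reconcile them by coding over more letters, or by using an auxiliary variable with more values. Huang and Zheng \cite{HZ12} studied this choice through the problem
\begin{equation}\label{eq:prob}
\max_{U:\ I(U;X^n)\le n\delta}\ \min_{1\le i\le k}\ \frac1n I(U;Y_i^n),
\end{equation}
where $X^n$ is i.i.d.\ and $\delta$ is small. They replaced each divergence by its quadratic approximation. Their main theorem \cite[Thm.~1]{HZ12} states that, in the resulting model, one letter is optimal for two receivers and $k$ letters are optimal for $k$ receivers, with binary $U$. It also asserts that no bound on $|\mathcal U|$ in terms of $|\cX|$ permits optimal single-letter solutions.

The approximation changes the problem. Anantharam, Gohari, Kamath and Nair \cite{AGKN} showed that it can give the wrong answer to \eqref{eq:prob} as $\delta\to0$, even for $k=1$, because a rare value of $U$ may carry a large perturbation. The long version \cite{HZ14} excludes such values by an extra constraint, and shows that one letter and $k$ values then suffice. The approximation also hides the obstruction to bounded cardinality. The quadratic problem depends on $U$ only through the second-moment matrix of the perturbation, so the $2(|\cX|-1)$ signed eigenvectors of that matrix always give an optimal solution.

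In this paper we remove the approximation and quantify both resources. Let $m=|\mathcal U|$. Theorem~\ref{thm:letters} shows that, as $\delta\to0$, the worst-case relative loss is zero for $m>k$, and has order exactly $n^{-(m-1)/2}$ for fixed $2\le m\le k$. The lower bound uses $|\cX|\ge2^m$. In particular, with two receivers and binary $U$, accuracy $\varepsilon$ can require order $\varepsilon^{-2}$ letters. Theorem~\ref{thm:many} treats many receivers. It gives a cardinality bound that is polylogarithmic in $1/\varepsilon$ and independent of $k$, and a lower bound on $nm$ for suitable inputs and small $\delta$. The two match for ternary inputs.

For $k=1$, \eqref{eq:prob} is the information bottleneck problem. Its single-letter form and the bound $m\le|\cX|+1$ are classical \cite{WW,AK}. Benger, Asoodeh and Chen \cite{BAC} proved that this bound is tight for $|\cX|\ge3$, and Tang and Chen \cite{TC} proved that $m=2$ suffices for binary $X$. Approximate cardinality bounds obtained by quantization \cite{HW,KT} have additive error and grow polynomially in $1/\varepsilon$. A minimax bottleneck with several targets is studied in \cite{TLZX}.

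Section~\ref{sec:exact} rewrites \eqref{eq:prob} in terms of posterior distributions. Section~\ref{sec:letters} determines the tradeoff between letters and cardinality, and Section~\ref{sec:many} treats many receivers.

\section{The Exact Coupling Problem}\label{sec:exact}

Let $\cX=\{0,\dots,d\}$ with $d\ge2$, and let the input distribution $P$ have smallest entry $p>0$. The channels $W_1,\dots,W_k$ are memoryless with finite outputs. Logarithms are natural.

An \emph{$(n,m)$ solution at rate $\delta$} is a variable $U$ with at most $m$ values such that $X^n\sim P^n$, $I(U;X^n)\le n\delta$, and $U\to X^n\to Y_i^n$ for each $i$. Its value is $\min_iI(U;Y_i^n)/n$. Let $\Phi_{n,m}(\delta)$ be the largest value, and let $\Phi=\sup_{n,m}\Phi_{n,m}$. A solution is \emph{$\varepsilon$-optimal} if its value is at least $(1-\varepsilon)\Phi(\delta)$. The efficiencies for a thin layer are
\[
\lambda_{n,m}=\limsup_{\delta\to0}\frac{\Phi_{n,m}(\delta)}\delta,\qquad
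\lambda=\lim_{\delta\to0}\frac{\Phi(\delta)}\delta .
\]

For a distribution $q$ on $\cX$, write $z=q/P$ entrywise. Put $\varphi(t)=t\log t-t+1$, and $\varphi_a(q)=\varphi(\ip az)$ for a probability vector $a$. Let $D(q)=D(q\|P)$, $D_W(q)=D(Wq\|WP)$ and $D_i=D_{W_i}$. With $e_x$ the unit vectors,
\begin{equation}\label{eq:ridge}
D=\sum_xP(x)\varphi_{e_x},\qquad D_W=\sum_yP_Y(y)\varphi_{P_{X|Y=y}} .
\end{equation}
In place of the quadratic approximation we use the identity
\begin{equation}\label{eq:psi}
\varphi(t)=(t-1)^2\psi(t),\quad \psi(t)=\int_0^1\frac{1-u}{1-u+ut}\,du .
\end{equation}
The function $\psi$ is holomorphic in the right half-plane, where $|\psi|\le1$. On $[0,1/p]$ it is convex, decreasing and at least $p/2$. Convexity and the AM--GM inequality give
\[
|\psi(t)-\psi(t')|\le1-\psi(|t-t'|)\le|t-t'|^{1/2}.
\]
We also have $\varphi_a\le D/p$ and
\begin{equation}\label{eq:Dbounds}
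\tfrac12p^2\|z-1\|_\infty^2\le D(q)\le\log(1/p).
\end{equation}

A single-letter $U$ corresponds to the law $\mu$ of its posterior $P_{X|U}$. This is a probability measure with mean $P$, and $I(U;X)=\int D\,d\mu$, $I(U;Y_i)=\int D_i\,d\mu$. For any finite measure $\nu$ with $\int D\,d\nu>0$, define
\[
E(\nu)=\frac{\min_i\int D_i\,d\nu}{\int D\,d\nu}.
\]
Write $[q]$ for the unit mass at $q$. The next lemma collects standard arguments \cite{WW,AK,AGKN}. It uses the Fenchel--Eggleston theorem \cite{Egg}: a point in the convex hull of a connected subset of $\mathbb R^N$ is a convex combination of $N$ points of that subset.

\begin{lemma}\label{lem:basic}
(i) $\Phi=\Phi_{1,k+d+1}$.

(ii) If $\nu=\sum_{u=1}^{m-1}t_u\sum_{j=1}^n[q_{u,j}]$ with $t_u\ge0$, then $\liminf_{\delta\to0}\Phi_{n,m}(\delta)/\delta\ge E(\nu)$.

(iii) $\lambda=\sup_\nu E(\nu)$, and the supremum may be restricted to measures with at most $k$ atoms.
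\end{lemma}
\begin{proof}
Let $T$ be an independent uniform time index, and let $V=(U,X^{T-1},T)$. The chain rule gives $I(V;X_T)=I(U;X^n)/n$, and data processing gives $I(V;Y_{i,T})\ge I(U;Y_i^n)/n$. Applying the Fenchel--Eggleston theorem to $(q,D,D_1,\dots,D_k)$ proves (i).

For (ii), give the value $u$ probability $\rho t_u$ and conditional distribution $\bigotimes_jq_{u,j}$. One more value restores the marginal $P^n$. Its conditional distribution is $P^n+O(\rho)$. Hence $I(U;X^n)=\rho\int D\,d\nu+O(\rho^2)$, and likewise for each $Y_i^n$. Let $\rho\to0$.

For (iii), part (i) gives $\Phi(\delta)\le\delta\sup E$. The Fenchel--Eggleston theorem, applied to $(D_i(q)/D(q))_{i\le k}$ for $q\ne P$, reduces $\nu$ to $k$ atoms. Now use (ii) with $n=1$.
\end{proof}

For converse results we need channels that cannot exploit dependence between letters. The \emph{marginal measure} of an $(n,m)$ solution is
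\[
\mu'=\frac1n\sum_{u,j}P_U(u)[P_{X_j|U=u}].
\]
It has mean $P$ and at most $nm$ atoms. Since the $X_j$ are independent, $\int D\,d\mu'\le\delta$.

\begin{lemma}\label{lem:erase}
Let $Y$ be the output of $W$ followed by an erasure channel that keeps each symbol with probability $s$. Then
\[
\frac1nI(U;Y^n)\le s\int D_W\,d\mu'+n^2s^2\delta .
\]
\end{lemma}
\begin{proof}
Condition on the set of kept positions. Each singleton has probability at most $s$. The larger sets have total probability at most $n^2s^2$, and each reveals at most $n\delta$.
\end{proof}

Our examples extend to larger $k$ by repeating a receiver. They extend to larger alphabets by splitting an input symbol into copies that the channels do not distinguish. Neither operation changes any $\Phi_{n,m}$.

\section{The Broadcast Channel with Bounded Cardinality}\label{sec:letters}

We now fix the number of values of $U$ and ask how much is gained from additional letters.

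\begin{thm}\label{thm:letters}
(a) If $m>k$, then $\lambda_{1,m}=\lambda$.

(b) For every channel, every $n\ge1$ and every $m\ge2$,
\[
\lambda_{n,m}\ge\Big(1-C\sqrt k\,(4k/n)^{(m-1)/2}\Big)\lambda ,
\]
where $C$ depends only on $p$.

(c) Let $2\le m\le k$ and $|\cX|\ge2^m$. For every $n$ there are an input distribution with $p\ge4^{-m}/|\cX|$ and a $k$-receiver channel with $\lambda>0$ and
\[
\lambda_{n,m}\le\Big(1-\frac{(73mn)^{-(m-1)/2}}{576m}\Big)\lambda .
\]
\end{thm}

Part (a) is immediate from Lemma~\ref{lem:basic}. The idea for (b) is that $m-1$ rare values act as $m-1$ digits in a base of order $n$. The weights to be represented range from $\varepsilon$ to $1/\varepsilon$, so we need $n^{m-1}$ to be of order $\varepsilon^{-2}$.

\begin{proof}[Proof of (b)]
Let $\nu$ have at most $K$ atoms, none at $P$, with $\int D\,d\nu=1$. We prove
\begin{equation}\label{eq:K}
\lambda_{n,m}\ge\Big(1-C\sqrt K\,(4K/n)^{(m-1)/2}\Big)E(\nu).
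\end{equation}
Part (b) then follows from Lemma~\ref{lem:basic}(iii). We may assume $n\ge4K$. Let $0<\alpha\le1/2$.

First we move the atoms away from $P$. Suppose that an atom of mass $w$ has $z=1+uh$, with $\|h\|_\infty=1$ and $0<u<\alpha$. Replace it by the masses
\[
\frac{wu^2}{2\alpha^2}\Big(1\pm\frac u\alpha\Big)\quad\text{at}\quad z=1\pm\alpha h .
\]
With $y=\ip ah$, the old contribution to $\int\varphi_a$ is $wu^2y^2\psi(1+uy)$. In the new contribution, $\psi(1+uy)$ is replaced by the linear interpolant of $\psi$ between $1\pm\alpha y$. Since $\psi$ is convex, smooth and positive on $[1/2,3/2]$, the contribution is multiplied by a factor in $[1,1+C\alpha^2]$.

By \eqref{eq:ridge}, no $\int D_i$ has decreased, and $\int D\le1+C\alpha^2$. There are now at most $2K$ atoms. By \eqref{eq:Dbounds}, each has mass at most $C/\alpha^2$.

Next round each mass up to a multiple of $\tau=\alpha^2/K$. This adds at most $2\alpha^2\log(1/p)$ to $\int D$. Each mass is now $\tau$ times an integer smaller than $C_1K/\alpha^4$, where $C_1$ depends only on $p$. Put $b=\lfloor n/(2K)\rfloor\ge n/(4K)$ and choose
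\[
\alpha^2=\sqrt{C_1K}\,b^{-(m-1)/2}.
\]
If this exceeds $1/4$, then \eqref{eq:K} is trivial for large $C$. Otherwise each of the integers has at most $m-1$ digits in base $b$.

For $1\le u\le m-1$, list every atom as many times as its $u$th least significant digit. The list has at most $2Kb\le n$ entries, and we pad it with copies of $P$. Lemma~\ref{lem:basic}(ii) with $t_u=\tau b^{u-1}$ gives $\lambda_{n,m}\ge E(\nu)/(1+C\alpha^2)$, which proves \eqref{eq:K}.
\end{proof}

The following example proves (c). It forces $m$ perturbations whose frequencies lie on widely separated scales.

\medskip\noindent\textbf{Example:}
Let $\cX=\{-1,1\}^m$. Under $P$, let the coordinates be independent with means $-\alpha_j$, where $0<\alpha_j\le1/2$. Write $x_j$ for the mean of the $j$th coordinate under $q$.

A sign with mean $x$ has divergence $\Lambda(x^2)$ from a fair sign, where
\[
\Lambda(t)=\sum_{l\ge1}\frac{t^l}{2l(2l-1)},\qquad \Lambda''\ge\frac16 .
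\]
Put $F_j=\Lambda'(\alpha_j^2)(x_j+\alpha_j)^2$, and note that $1/2\le\Lambda'(\alpha_j^2)\le1$. The divergence between the $j$th marginals of $q$ and $P$ equals
\[
F_j+\Lambda(x_j^2)-\Lambda(\alpha_j^2)-\Lambda'(\alpha_j^2)(x_j^2-\alpha_j^2).
\]
Since $P$ is a product distribution, it follows that
\begin{equation}\label{eq:KS}
D\ge\sum_jF_j+\frac1{12}\sum_j(x_j^2-\alpha_j^2)^2 .
\end{equation}
This is a form, with remainder, of the refined Pinsker inequality of \cite{KS,OW}. Let $q^j$ be $P$ with the mean of coordinate $j$ reversed. Then $D(q^j)=F_j(q^j)$, and the other $F_l$ vanish at $q^j$.

Choose the parameters
\begin{gather*}
R=73mn,\quad M_j=R^{\,j-(m+1)/2},\quad \varepsilon=\frac{R^{-(m-1)/2}}{576m},\\
\alpha_j^2=\tfrac14\min\{1,1/M_j\},\qquad w_j=\min\{1,M_j\}/Z ,
\end{gather*}
where $Z\in[1,m]$ makes $\sum_jw_j=1$. Then $w_j\alpha_j^2\ge144\varepsilon$, and the numbers $N_j=w_j/\alpha_j^2$ satisfy $N_{j+1}=RN_j$.

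Let $W_j$ output a sign whose conditional mean is $\kappa_j$ times the $j$th coordinate plus $\kappa_j\alpha_j$, where $\kappa_j^2=2\kappa\Lambda'(\alpha_j^2)/w_j$. Then $D_{W_j}=\Lambda(\kappa_j^2(x_j+\alpha_j)^2)$, so for small $\kappa>0$,
\[
\kappa F_j/w_j\le D_{W_j}\le(1+\varepsilon)\kappa F_j/w_j .
\]
Receiver $j$ sees $W_j$ followed by erasures, with $s=\varepsilon\kappa/n^2$. The measure $\sum_jw_j[q^j]/D(q^j)$ shows that $\lambda\ge s\kappa$.

Suppose that an $(n,m)$ solution has value at least $(1-\varepsilon)s\kappa\delta$. By Lemma~\ref{lem:erase}, its marginal measure satisfies $\int F_j\,d\mu'\ge(1-3\varepsilon)w_j\delta$ for every $j$. Then \eqref{eq:KS} gives
\[
\int F_j\,d\mu'\le(w_j+3\varepsilon)\delta,\quad \int(x_j^2-\alpha_j^2)^2d\mu'\le36\varepsilon\delta .
\]

Let $A_j=\{q:|x_j-\alpha_j|\le\alpha_j\}$. Outside $A_j$ we have $(x_j^2-\alpha_j^2)^2\ge\alpha_j^2F_j$, so that region contributes at most $w_j\delta/4$ to $\int F_j\,d\mu'$. The contribution of $A_j$ therefore lies between $w_j\delta/2$ and $2w_j\delta$. On $A_j$ we have $\alpha_j^2/2\le F_j\le9\alpha_j^2$. Hence
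\[
N_j\delta/18\le\mu'(A_j)\le4N_j\delta .
\]

Let $u_j$ be a most probable value of $U$ among those that have a letter whose conditional distribution is in $A_j$. Then $P_U(u_j)/n\le\mu'(A_j)\le mP_U(u_j)$, and so
\[
\frac{N_j\delta}{18m}\le P_U(u_j)\le4nN_j\delta .
\]
These $m$ intervals are disjoint because $R>72mn$. Thus $u_1,\dots,u_m$ are all the values of $U$. Their total probability is $O(\delta)$, which is impossible for small $\delta$. Therefore $\lambda_{n,m}\le(1-\varepsilon)s\kappa\le(1-\varepsilon)\lambda$, proving (c).\hfill$\square$

\section{The Broadcast Channel with Many Receivers}\label{sec:many}

The bounds above grow with $k$. We next show that this growth stops once a small loss is allowed, and we bound the point at which it stops.

\begin{thm}\label{thm:many}
Let $0<\varepsilon<1/2$.

(a) For every $P$, every $k$-receiver channel and every $\delta>0$, there is an $\varepsilon$-optimal $(1,m)$ solution with
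\[
m\le\min\Big\{k+d+1,\ C_d\log^{2(d-1)}\frac1{\varepsilon p}\Big\}.
\]

(b) Let $r\ge1$ and $|\cX|\ge\binom{r+2}2$. There is a $P$, depending only on $r$ and $\cX$, with the following property. For every $k$ and $\varepsilon$ there is a $k$-receiver channel on which, for all sufficiently small $\delta$, every $\varepsilon$-optimal $(n,m)$ solution satisfies
\[
nm\ge c_r\min\{k,\ \log^{2r}(1/\varepsilon)\}.
\]
Here $C_d$ and $c_r>0$ depend only on their subscripts.
\end{thm}

For ternary inputs, $d=2$ and $r=1$, so both bounds have order $\min\{k,\log^2(1/\varepsilon)\}$. Part (a) also removes $k$ from Theorem~\ref{thm:letters}(b), at the cost of logarithmic factors.

\begin{cor}
For $n,m\ge2$, Theorem~\ref{thm:letters}(b) holds with $k$ replaced in the bound by $K=\lceil C_d\log^{2(d-1)}(n^m/p)\rceil$, after enlarging $C$.
\end{cor}
\begin{proof}
Take $\varepsilon=n^{-m}$ in Theorem~\ref{thm:many}(a) and let $\delta\to0$. This gives measures with at most $K$ atoms whose efficiencies have upper limit at least $(1-\varepsilon)\lambda$. Apply \eqref{eq:K}.
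\end{proof}

\subsection{The Upper Bound}

We approximate the functions $\psi(\ip az)$ by polynomials on dyadic cells. Such geometric subdivision underlies root-exponential approximation going back to Newman \cite{New}. On the whole simplex it would give the exponent $2d$. To obtain $2(d-1)$, we show that optimal posteriors lie in a zero set that behaves like a hypersurface, uniformly over all channels.

If $\delta\ge H(P)$, then $U=X$ is optimal. So assume $0<\delta<H(P)$. Constants in this subsection depend only on $d$.

\begin{lemma}\label{lem:dual}
There is an optimal $\mu$ with finite support contained in the zero set of a function
\begin{equation}\label{eq:G}
G=\beta D-\sum_i\pi_iD_{W_i'}+\ell,\qquad G\ge0,\quad G\not\equiv0 .
\end{equation}
Here $\beta$ is real, $\pi$ is a probability vector, the $W_i'$ are channels and $\ell$ is affine.
\end{lemma}
\begin{proof}
Call a channel $W$ trivial if $D_W$ is a constant multiple of $D$. Let the $W_i'$ be the nontrivial receivers, or any one nontrivial channel if there are none. Take an optimal $\mu$ for these channels. By time-sharing with $U=X$, we may assume $\int D\,d\mu=\delta$. Then $\mu$ is also optimal for the original receivers.

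The optimal value for the $W_i'$ is a concave function of the mean of the measure and of the rate, with $D$ and $D_{W_i'}$ held fixed. It is finite near $(P,\delta)$, so it has a supergradient there. This gives $\beta$ and $\ell$ such that
\[
\min_i\int D_{W_i'}\,d\tilde\mu\le\int(\beta D+\ell)\,d\tilde\mu
\]
for every probability measure $\tilde\mu$, with equality at $\mu$. The minimax theorem gives $\pi$ with $G\ge0$ and $\int G\,d\mu=0$.

Choose $i$ with $\pi_i>0$. Some row $w=W_i'(y|\cdot)$ is proportional neither to a unit vector nor to the all-ones vector, since otherwise $W_i'$ is an erasure channel and is trivial. On a generic line, $G''$ has a pole where $\ip wq=0$. Only rows proportional to $w$ contribute to this pole, all with the same sign. Hence $G\not\equiv0$.
\end{proof}

Consider the part of the simplex where $q_0$ is a largest coordinate. The other parts are treated in the same way. Put $y=q/q_0$ and $g(y)=|y|G(y/|y|)$, where $|y|=\sum_xy_x$. A \emph{cell} is a set
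\[
\{y:\ y_0=1,\ y_j=\rho_jv_j,\ v\in B_0\},\qquad B_0=[1,2]^d,
\]
with each $\rho_j\in\{1/2,1/4,\dots\}$. Let $B=[1/2,4]^d$. Let $f_\rho(v)$ be $g(1,\rho_1v_1,\dots,\rho_dv_d)$ divided by its maximum on $B$. This maximum is positive because $g$ is analytic.

\begin{lemma}\label{lem:compact}
On every line in $(0,\infty)^d$ parallel to a coordinate axis, the derivative of $g(1,\cdot)$ has at most four zeros or vanishes identically. There is a fixed connected complex neighborhood $\Omega$ of $B$, contained in $\{|\arg v_j|<\pi/4\text{ for all }j\}$, on which every $f_\rho$ is holomorphic and bounded by $C$.
\end{lemma}
\begin{proof}
Up to a linear function, $g$ equals
\[
\beta\sum_xy_x\log y_x+(1-\beta)|y|\log|y|-\sum_w\ip wy\log\ip wy ,
\]
where $w$ runs over finitely many nonnegative vectors. Restrict $f_\rho$ to an axis-parallel line, with variable $t=v_j$. The restriction $f$ satisfies
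\[
f''(t)=\frac{c}{t}+\frac{c'}{t+\sigma}-\sum_w\frac{c_w}{t+b_w},
\]
with $c_w,b_w\ge0$ and $\sigma\ge1$. As in the binary computation of \cite{TC}, we clear the first two poles. We also use one extra factor, and set $h=t(1+t/\sigma)^2f''$. Then $h$ is a polynomial of degree at most two plus
\[
\sum_w\frac{c_wb_w(1-b_w/\sigma)^2}{t+b_w}.
\]
The numerators are nonnegative. So $h'''$ is negative on $(0,\infty)$ or identically zero, and Rolle's theorem gives the first claim.

Fix a Bernstein ellipse $\mathcal E$ about $J=[1/2,4]$, with parameter $R>1$, whose closure lies in the sector $|\arg t|<\pi/4$. On $\mathcal E$, the quantity $|t+b_w|$ is comparable to $1+b_w$. Hence $\sup_{\mathcal E}|h'''|\le C\min_J|h'''|$.

Suppose that the line meets $B$, so that $|f|\le1$ on $J$. Fix a smooth bump function $\chi\ge0$ supported inside $J$. Integrating by parts five times gives $|\int\chi h'''|\le C$. Thus $h$ is a polynomial of degree at most two plus a function bounded by $C$ on $\mathcal E$. Integrating by parts twice gives $|\int\chi t^lh|\le C$ for $l=0,1,2$, which bounds that polynomial. Since $|1+t/\sigma|\ge1$ on $\mathcal E$, we get $|f''|\le C$ there, and hence $|f|\le C$.

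Bernstein's estimate says that a function bounded by $C$ in $\mathcal E$ has $l$th Chebyshev coefficient at most $2CR^{-l}$ \cite[Thm.~8.1]{Tre}. Apply it in each variable separately. The tensor Chebyshev coefficient of $f_\rho$ with index $(l_1,\dots,l_d)$ is then at most $CR^{-\max_jl_j}\le CR^{-\sum_jl_j/d}$. The series therefore converges, with a uniform bound, on the product $\Omega$ of the open ellipses with parameter $R^{1/(2d)}$.
\end{proof}

Consider all $f_\rho$ that have a zero in $B_0$, over all $P$, all $G$ as in \eqref{eq:G} and all cells. Let $\cF$ be the closure of this family under locally uniform convergence on $\Omega$. By Montel's theorem $\cF$ is compact. Each member is nonnegative on $B$, has maximum $1$ there, and has a zero in $B_0$.

\begin{lemma}\label{lem:count}
For $N\ge1$, at most $CN^{d-1}$ cells with all $\rho_j\ge2^{-N}$ contain a zero of $g$.
\end{lemma}
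\begin{proof}
Say that an axis-parallel segment across the interior of $B$ \emph{turns} for $f$ if the derivative of $f$ along it takes both signs. Let $\tau(f)$ be the measure of the set of turning segments, summed over the $d$ directions. We use Lebesgue measure in the logarithms of the other $d-1$ coordinates. Turning is an open condition in both $f$ and the segment, so $\tau$ is lower semicontinuous on $\cF$ by Fatou's lemma.

If $\tau(f)=0$, then $f$ is monotone on every such segment. A nonnegative, monotone, analytic function with an interior zero vanishes identically. Starting from a zero in $B_0$ and using the $d$ directions in turn, we get $f\equiv0$, a contradiction. By compactness, $\tau\ge c>0$ on $\cF$.

In the coordinates $\log y_j$, the axis-parallel lines that meet the enlarged cells under consideration have measure $O(N^{d-1})$. By Lemma~\ref{lem:compact}, each line contains turning segments of at most $4\cdot4^d$ enlarged cells. Hence $\sum_\rho\tau(f_\rho)\le CN^{d-1}$.
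\end{proof}

\begin{lemma}\label{lem:local}
For $f\in\cF$ and $L\ge1$, there is a space of functions on $\{f=0\}\cap B_0$, of dimension at most $CL^{d-1}$, that approximates within $e^{-L}$ every holomorphic $F$ with $|F|\le1$ on $\Omega$.
\end{lemma}
\begin{proof}
We use Weierstrass division. Fix $f_0\in\cF$ and a point of $B_0$. Choose affine coordinates $(u,w)\in\mathbb C^{d-1}\times\mathbb C$ centered at that point, with $f_0(0,\cdot)\not\equiv0$. Choose a closed polydisc $\|u\|_\infty\le2\varrho$, $|w|\le\varrho'$ in $\Omega$ on which $f_0$ has no zero with $|w|\ge\varrho'/2$.

The same holds for all $f$ near $f_0$. For such $f$, the zeros of $f(u,\cdot)$ in the disc are the roots of a monic polynomial $\Pi_u$ of fixed degree, with coefficients holomorphic in $u$. At a zero $(u,w)$, Cauchy's formula gives
\[
F(u,w)=\frac1{2\pi i}\oint_{|\zeta|=\varrho'}\frac{F(u,\zeta)}{\Pi_u(\zeta)}\,\frac{\Pi_u(\zeta)-\Pi_u(w)}{\zeta-w}\,d\zeta .
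\]
The right side is a polynomial in $w$ of bounded degree. Its coefficients are holomorphic in $u$ and bounded independently of $f$ and $F$. Truncate their Taylor series at degree $O(L)$. On $\|u\|_\infty<\varrho$ the error is at most $e^{-L}$, and $O(L^{d-1})$ monomials are used. Finitely many such neighborhoods cover the compact set $\cF\times B_0$, and we use the approximations piecewise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}(a)]
The bound $k+d+1$ is Lemma~\ref{lem:basic}(i). For the other bound, take $\mu$ and $G$ from Lemma~\ref{lem:dual}. Put $L=\log(4/(\varepsilon p))$ and $N=\lceil C_2L\rceil$, with $C_2$ large.

On every cell, $\ip az$ is a ratio of two nonnegative combinations of the $y_x$. It has positive real part on $\Omega$, so $\psi(\ip az)$ is holomorphic and bounded by $1$ there. By Lemmas~\ref{lem:count} and~\ref{lem:local}, one space of dimension $O(L^{2(d-1)})$ approximates all these functions within $e^{-L}$ on the zeros of $G$ with all $y_j\ge2^{-N}$.

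At any other point, set all coordinates $y_j<2^{-N}$ to zero and renormalize. This changes $\psi(\ip az)$ by at most $(2d\,2^{-N}/p)^{1/2}\le e^{-L}/2$. The new point lies in one of $O(N^{d-1})$ dyadic cells in the proper faces of the simplex. Each such cell has at most $d-1$ free coordinates, and on it polynomials of degree $O(L)$ give error at most $e^{-L}/2$.

Combining the regions and taking real parts, we obtain a real space $V$ of dimension $O(L^{2(d-1)})$ that approximates every $\psi(\ip az)$ within $e^{-L}$ on $\{G=0\}$. Let $V'$ be spanned by the products of $V$ with polynomials in $q$ of degree at most two. Since $\psi\ge p/2$, \eqref{eq:psi} gives for each $a$ a function $v_a\in V'$ with $|\varphi_a-v_a|\le(\varepsilon/2)\varphi_a$ on $\{G=0\}$.

By Carath\'eodory's theorem, there is a probability measure $\tilde\mu$ on $O(L^{2(d-1)})$ atoms of $\mu$ that has the same integrals of $q$, of $D$ and of all functions in $V'$. It is feasible, and
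\[
\int\varphi_a\,d\tilde\mu\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\int\varphi_a\,d\mu\ge(1-\varepsilon)\int\varphi_a\,d\mu .
\]
By \eqref{eq:ridge}, $\tilde\mu$ is $\varepsilon$-optimal.
\end{proof}

\subsection{The Lower Bound}

Each receiver gives only a one-sided constraint on the posteriors. We combine these constraints to determine many Fourier coefficients, and then use a rank argument. Constants in this subsection depend only on $r$.

Let $\cX$ be the set of unordered pairs from $\{0,\dots,r\}$, with repetition allowed. For a distribution $\theta$ on $\{0,\dots,r\}$, let $q^\theta$ be the law of two independent samples. Take $P=q^{\theta^0}$ with $\theta^0$ uniform. Then the entries of $q^\theta/P$ are $t_jt_l$, where $t=(r+1)\theta$. For general $q$, let $\theta(q)$ be the law of a uniformly chosen member of the pair, and put $\bar q=q^{\theta(q)}$. Direct calculation gives
\begin{equation}\label{eq:pyth}
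D(q)=D(q\|\bar q)+D^*(q),
\end{equation}
where $D^*(q)=D(\bar q)=2D(\theta(q)\|\theta^0)$.

Fix an integer $M\ge1$ and put $\varepsilon=e^{-C_0\sqrt M}$, with $C_0$ large. We construct a channel with at most $CM^r$ receivers on which every $\varepsilon$-optimal solution at small rate has $nm\ge M^r$. Theorem~\ref{thm:many}(b) follows by taking the largest $M$ allowed by the given number of receivers and accuracy. If no $M$ is allowed, the claim is trivial for small $c_r$. We may assume $n\le M^r$.

\smallskip\noindent\emph{The reference measure.}
Put $T=\sqrt M$ and $\omega=e^{-T}/r$. Choose $\log(\theta_j+\omega)$, for $1\le j\le r$, independently and uniformly in $[\log\omega,\log\omega+T]$. Let $\theta_0=1-\sum_{j\ge1}\theta_j$, and then apply a uniform cyclic shift to $\theta$. Let $\nu$ be the law of $q^\theta$. For small $\delta$, set
\[
\mu=(1-\gamma)[P]+\gamma\nu,\qquad \gamma=\delta\Big/\!\int D\,d\nu\ \ge c\delta .
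\]
Under $\mu$, the mean of $\theta(q)$ is $\theta^0$, and $\int D\,d\mu=\delta$. The measure $\mu$ serves only for comparison, and its mean need not be $P$.

\smallskip\noindent\emph{The receivers.}
Let $\cC$ consist of the functions $F=\int\varphi_a\,\sigma(da)$ with $\sigma$ a finite positive measure. Write $|F|$ for the mass of $\sigma$, and put $\bar F(\theta)=F(q^\theta)$. We will specify a list of at most $CM^r$ functions in $\cC$, beginning with $D^*$. Each listed function gets one receiver, as follows.

By \eqref{eq:psi} and \eqref{eq:Dbounds}, $F+D$ is approximated to any relative accuracy by a finite sum $\sum_jc_j\varphi_{a_j}$. Let $W$ output $j$ with probability $\kappa_Fc_ja_j(x)/P(x)$, and one further symbol otherwise. Then
\[
D_W=\kappa_F\sum_jc_j\varphi_{a_j}+O(\kappa_F^2D),
\]
where the implied constant depends on the sum. For small $\kappa_F$, $D_W$ is therefore within a factor $1\pm\varepsilon$ of $\kappa_F(F+D)$. Choose the $\kappa_F$ so that $\kappa_F\int(F+D)\,d\mu=\kappa\delta$ with a common $\kappa$. This choice does not depend on $\delta$. Follow every $W$ by erasures with $s=\varepsilon\kappa/M^{2r}$.

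Lemma~\ref{lem:basic}(iii) gives $\Phi(\delta)\ge(1-\varepsilon)^2s\kappa\delta$ for small $\delta$. Let $\mu'$ be the marginal measure of an $\varepsilon$-optimal solution. Lemma~\ref{lem:erase} gives $\int(F+D)\,d\mu'\ge(1-5\varepsilon)\int(F+D)\,d\mu$. Hence, for every listed $F$,
\begin{equation}\label{eq:one}
\int F\,d\mu'\ge\int F\,d\mu-C(1+|F|)\varepsilon\delta .
\end{equation}
Taking $F=D^*$ and using \eqref{eq:pyth}, we get $\int D(q\|\bar q)\,d\mu'\le C\varepsilon\delta$.

For $x,y\in[0,1/p]$, differentiating $u\mapsto\varphi(u^2)$ shows that
\[
|\varphi(x)-\varphi(y)|\le C|\sqrt x-\sqrt y|\,(|x-1|+|y-1|).
\]
The squared Hellinger distance is at most the divergence, and $D(\bar q)\le D(q)$. With \eqref{eq:Dbounds}, this yields
\[
|F(q)-F(\bar q)|\le C|F|\sqrt{D(q\|\bar q)D(q)} .
\]
For a function $f$ of $\theta$, define $\Delta f=\int f(\theta(q))\,d(\mu'-\mu)$. Then $\Delta$ vanishes on affine functions. By \eqref{eq:one} and the Cauchy--Schwarz inequality, every listed $F$ satisfies
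\begin{equation}\label{eq:Delta}
\Delta\bar F\ge-C(1+|F|)\sqrt\varepsilon\,\delta .
\end{equation}

\smallskip\noindent\emph{An averaging identity.}
Let $v=\ip b\theta$ with $b\in[-1,1]^{r+1}$, and put $Q_\tau=1-2v\cos\tau+v^2$. On the simplex, $Q_\tau$ is the quadratic form in $\theta$ with coefficients $1-(b_j+b_l)\cos\tau+b_jb_l$. These lie in $[0,4]$, as one checks at $\cos\tau=\pm1$. Thus $Q_\tau=Q_\tau(\theta^0)\ip a{q^\theta/P}$ for a probability vector $a$. Consequently,
\begin{equation}\label{eq:Q}
Q_\tau\log Q_\tau=\bar F+(\text{a polynomial of degree}\le2),
\end{equation}
where $F\in\cC$, and both $|F|$ and the supremum of the polynomial are at most $C$.

Let $S_l$ be the mean of $\cos(l\tau)\,Q_\tau\log Q_\tau$ over $\tau\in[0,2\pi]$. The expansion $\log Q_\tau=-2\sum_{l\ge1}v^l\cos(l\tau)/l$, with continuity at $|v|=1$, gives
\begin{equation}\label{eq:S}
\begin{gathered}
S_0=2v^2,\qquad S_1=-v-\tfrac12v^3,\\
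lS_l=\frac{v^l}{l-1}-\frac{v^{l+2}}{l+1}\quad(l\ge2).
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Quadratic polynomials.}
We claim that $O(1)$ listed functions force
\begin{equation}\label{eq:quad}
|\Delta f|\le C\varepsilon^{1/6}\delta\,\sup|f|\qquad(\deg f\le2).
\end{equation}
It suffices to treat the functions $(\theta_j-\theta_l)^2$, since these span the quadratics modulo affine functions.

For $v=\theta_j-\theta_l$ we have $Q_\tau(\theta^0)=1$, and by \eqref{eq:S} the mean of $\varphi(Q_\tau)$ is $v^2$. So $v^2=\bar F$ with $|F|=1$. Listing this $F$ gives the lower bound on $\Delta v^2$.

For the upper bound, list every $\varphi_{e_x}$. Their $P$-weighted sum is $D$, and $\Delta\bar D\le0$. Hence \eqref{eq:Delta} gives $|\Delta\bar\varphi_{e_x}|\le C\sqrt\varepsilon\,\delta$ for each $x$. For $x\ge y\ge0$ and $0<w<1$, let
\begin{align*}
J_w(x,y)&=w\varphi(x)+(1-w)\varphi(y)-\varphi(wx+(1-w)y)\\
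&=\iint_{y<u'<u<x}\frac{w(1-w)}{wu+(1-w)u'}\,du\,du' .
\end{align*}
The integral of $[w(1-w)]^{-1/2}/(wu+(1-w)u')$ over $w$ is $\pi/\sqrt{uu'}$. Therefore
\[
\int_0^1\frac{J_w(x,y)}{[w(1-w)]^{3/2}}\,dw=2\pi(\sqrt x-\sqrt y)^2 .
\]
The case $x<y$ follows by symmetry. For $w\le1/2$, the denominator in the double integral is at least $c(wu)^{1/4}(u')^{3/4}$, and a symmetric bound holds for $w\ge1/2$. So the part of the last integral outside $[\eta,1-\eta]$ is at most
\[
C\eta^{1/4}|x^{3/4}-y^{3/4}|\,|x^{1/4}-y^{1/4}| .
\]
This is at most $C\eta^{1/4}(|x-1|+|y-1|)^2$. Taking $x=t_j^2$ and $y=t_l^2$, we obtain
\[
2\pi(t_j-t_l)^2=A\big(\varphi(t_j^2)+\varphi(t_l^2)\big)-\bar F+O(\eta^{1/4}\bar D),
\]
where $F\in\cC$ and $0\le A,|F|\le C\eta^{-1/2}$. Choose $\eta=\varepsilon^{2/3}$ and list this $F$. Then $\Delta(t_j-t_l)^2\le C\varepsilon^{1/6}\delta$, which proves \eqref{eq:quad}.

\smallskip\noindent\emph{Oscillating functions.}
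Say that a real function $f$ has \emph{cost} at most $K$ if each of $f$ and $-f$ can be written as $\bar F+h$, where $F\in\cC$, $\deg h\le2$, $|F|\le K$ and $\sup|h|\le K$. Listing these two members of $\cC$ gives, by \eqref{eq:Delta} and \eqref{eq:quad},
\begin{equation}\label{eq:cost}
|\Delta f|\le C(1+K)\varepsilon^{1/6}\delta .
\end{equation}
Cost is absolutely homogeneous. It is subadditive under sums and integrals, since the representing measures add.

The function $\pm S_l$ is the mean of $(1\pm\cos l\tau)Q_\tau\log Q_\tau$, minus $2v^2$. The weights are nonnegative, so $S_l$ has cost at most $C$ by \eqref{eq:Q}. Telescoping \eqref{eq:S} shows that $v^l$ has cost at most $C(1+l)^3$.

For nonzero $\beta\in[0,\infty)^r$, put $\beta_*=\max_j\beta_j$ and $v=1-\sum_{j\ge1}\beta_j\theta_j/\beta_*$. This $v$ has the required form, and
\[
\exp\Big(-\sum_{j\ge1}\beta_j\theta_j\Big)=\sum_{l\ge0}e^{-\beta_*}\frac{\beta_*^l}{l!}\,v^l
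\]
has cost at most $C(1+\beta_*)^3$. For $\xi\in\mathbb R^r$, define
\begin{align*}
f_\xi(\theta)&=\prod_{j=1}^r(\theta_j+\omega)^{-1-i\xi_j}\\
&=\prod_{j=1}^r\frac1{\Gamma(1+i\xi_j)}\int_0^\infty e^{-\beta_j(\theta_j+\omega)}\beta_j^{i\xi_j}\,d\beta_j .
\end{align*}
Since $|\Gamma(1+i\xi_j)|\ge e^{-\pi|\xi_j|/2}$, the real and imaginary parts of $f_\xi$ have cost at most $C\omega^{-r-3}e^{\pi\|\xi\|_1/2}$.

We use the frequencies $\xi=2\pi(\mathbf j-\mathbf l)/T$ with $\mathbf j,\mathbf l\in\{1,\dots,M\}^r$. There are fewer than $(2M)^r$ of them, and all the costs are at most $e^{C\sqrt M}$. Listing four functions for each frequency completes the list.

\smallskip\noindent\emph{The rank argument.}
For a positive measure $\tilde\mu$, let $\mathbf A(\tilde\mu)$ be the $M^r\times M^r$ matrix with entries
\[
\mathbf A(\tilde\mu)_{\mathbf j,\mathbf l}=\int f_{2\pi(\mathbf j-\mathbf l)/T}(\theta(q))\,d\tilde\mu .
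\]
Each atom contributes a positive semidefinite matrix of rank one. Hence $\mathbf A(\mu')$ has rank at most $nm$.

Under the unshifted part of $\nu$, the characters $\prod_h(\theta_h+\omega)^{-2\pi i\,\mathbf j_h/T}$ are orthonormal, and $\prod_h(\theta_h+\omega)^{-1}\ge1$. That part has weight $\gamma/(r+1)$ in $\mu$, so $\mathbf A(\mu)\succeq c\delta I$. By \eqref{eq:cost},
\[
\|\mathbf A(\mu')-\mathbf A(\mu)\|\le M^re^{C\sqrt M}\varepsilon^{1/6}\delta<c\delta
\]
when $C_0$ is large. Thus $\mathbf A(\mu')$ is invertible, and $nm\ge M^r$. This proves Theorem~\ref{thm:many}(b).\hfill$\square$

\section{Conclusion}

Without the local approximation, letters and auxiliary values play different roles. At fixed cardinality $2\le m\le k$, the worst-case loss for a thin layer decays like $n^{-(m-1)/2}$ on alphabets of size at least $2^m$. With one letter, a number of values polylogarithmic in $1/\varepsilon$ serves any number of receivers.

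Two questions remain open. We do not know the smallest alphabet on which the exponent $(m-1)/2$ is attained. Also, the exponent of $\log(1/\varepsilon)$ in Theorem~\ref{thm:many} is determined only for ternary inputs. For large alphabets, our bounds place it between $\sqrt{8|\cX|}-O(1)$ and $2(|\cX|-2)$.

\end{document}
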